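# The Smallest Certifiable Optimality Gap of the Maximum Rank Correlation Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how small an optimality gap can be proved efficiently for the maximum rank correlation estimator. Suppose that the model is correctly specified, with $p$ Gaussian regressors and $n=p^\gamma$ observations. As $p\to\infty$ and then $\gamma\to\infty$, an $O(n^3)$ algorithm certifies a gap asymptotic to $K\log p/\log n$, where $K$ is explicit. The constant is sharp among certificates given by U-statistics of order up to a power of $p$. Under a standard cryptographic assumption, no polynomial-time algorithm of any kind certifies a gap of $(\log p)^{-1-\eta}$, for any $\eta>0$. The sharp formula extends to best subset estimation with $s$ predictors, with $\min\{p,s^2\}$ in place of $p$.

## 1 Introduction

In this paper we study the cost of proving that a candidate value of the maximum rank correlation (MRC) estimator is nearly optimal. In the model of Han (1987),
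$$y_i=T(x_i'\beta_0,e_i),\tag{1.1}$$
where $T$ is unknown and nondecreasing in its first argument. The estimator maximizes
$$Q_n(\beta)=\frac1{n(n-1)}\sum_{i\ne j}1\{y_i>y_j\}1\{x_i'\beta>x_j'\beta\}\tag{1.2}$$
over unit vectors $\beta\in\mathbb R^p$.

Shin and Todorov (2021) write this problem as a mixed integer program (MIP). An interrupted solver returns a candidate and a proved upper bound on $\max Q_n$. They recommend the resulting MIP gap as a measure of solution quality. In their large censored designs, the median gap is still about 1–2% at the time limit, whereas in their binary designs it stays below 0.3%. Is the remaining gap a defect of the formulation, or is some gap unavoidable? If it is unavoidable, how large is it?

We make two contributions. First, we find the leading term of the smallest certifiable gap. Let $a(u)$ be the probability that $y_1>y_2$ given $(x_1-x_2)'\beta_0=\sqrt2u$, and let $\phi$ be the standard normal density. The gap is
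$$\frac{\pi^2\phi(0)\,a(0)^2}{16\,a'(0)}\cdot\frac{\log p}{\log n}.\tag{1.3}$$
A cubic-time algorithm attains it, and U-statistic certificates of order up to a power of $p$ cannot improve the constant. For unrestricted polynomial-time algorithms, including MIP solvers, we prove a weaker lower bound under a cryptographic assumption. Second, we extend (1.3) to best subset estimation. Sparsity does not change the leading term until the subset size falls below $\sqrt p$.

The closest earlier work is on testable learning of linear classifiers, which began with Rubinfeld and Vasilyan (2023) and Gollakota, Klivans and Kothari (2023). Goel et al. (2025) certify optimality in polynomial time when label noise is bounded away from one half. They also prove a statistical query lower bound of $p^{\Omega(1/\varepsilon^2)}$ for gap $\varepsilon$ under pure noise. Diakonikolas et al. (2026) treat classifiers with an intercept. We borrow from this literature the idea of checking moments within strips along a pilot direction. Those results concern sums over single observations and leave unspecified constants in the exponent. To our knowledge, the leading constant of the certifiable gap was not known for classification or ranking.

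Our lower bound uses the hidden-direction construction of Diakonikolas, Kane and Stewart (2017), including their smoothing of Gaussian quadrature rules. It also uses the planting argument of Bandeira, Kunisky and Wein (2020) and the samplewise expansion of Brennan et al. (2021). The new step is the asymptotic solution of the moment problem for rank correlation, whose objective is quadratic in the distribution.

Section 2 states the main results and the algorithm. Section 3 treats best subsets, Section 4 evaluates the constant, and Section 5 concludes. Proofs are in the appendix.

## 2 Certifying the Optimality Gap

In this section we define certificates and give their limiting accuracy. Write $z_i=x_i'\beta_0$ and $Q^*=\Pr(y_1>y_2,\ z_1>z_2)$. Throughout, $G$ is an independent standard normal variable with distribution function $\Phi$. We use the nondecreasing version
$$a(u)=\Pr\left\{T\left(\tfrac{G+u}{\sqrt2},e_1\right)>T\left(\tfrac{G-u}{\sqrt2},e_2\right)\right\}.$$

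**Assumption 1.** The data are i.i.d. from (1.1), with $\|\beta_0\|=1$, $x_i\sim N(0,I_p)$, and $e_i$ independent of $x_i$. Neither $T$ nor the law of $e_i$ depends on $p$. Furthermore, $a(0)>0$ and one of the following holds:

- (R) $a$ is differentiable at zero and $a'(0)>0$;
- (N) $T$ does not depend on its first argument.

Define
$$g(\gamma)=\frac K\gamma,\quad K=\frac{\pi^2\phi(0)a(0)^2}{16a'(0)}\quad\text{under (R)},\qquad g(\gamma)=\frac{a(0)}4\sqrt{\frac\pi\gamma}\quad\text{under (N)}.$$

A *certifying algorithm* returns a candidate $b$ and a number $U$ such that $U\ge\max Q_n$ on every data set, whether or not the model holds. Its gap is $U-Q_n(b)$. An interrupted MIP solver is an example.

For the sharp lower bound, we adapt the polynomial refutations of Kothari et al. (2023). A *certificate of order $D$ for the level $U$* is a sequence of U-statistics $f_n$ of order $D=D_n$ such that
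$$f_n\ge1\{\max Q_n>U\}\ \text{ on every data set},\qquad Ef_n^2\to0\ \text{ under the model}.\tag{2.1}$$
Observing $f_n<1$ proves the bound, and this happens with probability tending to one. The kernel is arbitrary. It may depend on $n$, $p$ and the true distribution, and it need not be computable.

**Theorem 1.** *Suppose that Assumption 1 holds. For each $\varepsilon\in(0,1)$ there is $\gamma_0$ such that the following hold whenever $p\to\infty$ and $\log n/\log p\to\gamma\in[\gamma_0,\infty)$.*

*(i) A certifying algorithm that uses $O(n^3)$ arithmetic operations, and knows neither $T$ nor $\beta_0$, has gap at most $(1+\varepsilon)g(\gamma)$ with probability tending to one. There is also a certificate of bounded order for the level $Q^*+(1+\varepsilon)g(\gamma)$.*

*(ii) For some $c>0$, there is no certificate of order at most $p^c$ for the level $Q^*+(1-\varepsilon)g(\gamma)$.*

Since $\max Q_n=Q^*+O_P(\sqrt{p/n})$ (Clémençon, Lugosi and Vayatis, 2008), the bound in part (ii) is true with probability tending to one. The difficulty lies entirely in proving it. The following example shows why.

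**Example 1.** Let $w$ take the values $-\sqrt3,0,\sqrt3$ with probabilities $1/6,2/3,1/6$. Its first five moments are Gaussian, and two independent copies tie with probability $1/2$. Let $y$ be continuous and independent of $w$, and use the index $w+\eta\Phi(y)$. Every tie is now broken in favor of the outcome. As $\eta\downarrow0$, the first five conditional moments of the index become Gaussian, but Kendall's $\tau$ stays at $1/2$. For comparison, under (N) the formula gives $4g(3)=0.51$ on the scale of $\tau=4Q-1$.

The proof shows that this mechanism is asymptotically the worst one. The extremal distribution places the index near a lattice and orders the outcomes at each lattice point.

We now describe the algorithm. Put $N=\lceil\gamma\rceil-1$ and $L=\lceil\log n\rceil$. Let $H_j$ be the orthonormal Hermite polynomials. Lemma A.2 supplies a constant $\zeta>0$ and a function $\Psi_N$ slightly larger than $\Phi$, both depending only on $N$.

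1. Reserve the first $n_0=2\lfloor n/(2L)\rfloor$ observations. Let $b$ be the unit vector in the direction of $\sum_{i\le n_0/2}1\{y_{2i-1}>y_{2i}\}(x_{2i-1}-x_{2i})$, or any unit vector if this sum is zero.

2. Divide the outcome axis into the points $y_1,\dots,y_L$ and the complementary open intervals. Divide $[-L,L]$ into intervals of length $1/L$. Assign the remaining observations to the $O(L^3)$ product cells according to $(y_i,x_i'b)$. Let $n_J$ be the count in cell $J$.

3. Let $\mathbf H_j(x)$ be the symmetric tensor on $b^\perp$ satisfying $\langle\mathbf H_j(x),v^{\otimes j}\rangle=H_j(x'v)$ for unit $v\perp b$. Arrange
$$M_{Jj}=n^{-1}\sum_{i\in J}\mathbf H_j(x_i)$$
as a $p^{\lceil j/2\rceil}\times p^{\lfloor j/2\rfloor}$ matrix. A nonempty cell *passes* if $\|M_{Jj}\|_{\rm op}\le\zeta n_J/n$ for $1\le j\le2N$.

4. Return $b$ and
$$U=\frac1{n(n-1)}\Big[R+\sup_{0<\delta<\pi}\sum_{I,J}n_In_J\Psi_N(t_{IJ}(\delta))\Big].\tag{2.2}$$
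Here $R$ counts ordered pairs with a member outside the passing cells. The sum runs over passing cells for which $I$ allows an outcome larger than some outcome allowed by $J$. The number $t_{IJ}(\delta)$ is the supremum of $(z-\tilde z)\cot\delta/\sqrt2$ over index values $z$ in $I$ and $\tilde z$ in $J$.

The sharp lower bound concerns the class (2.1). To cover arbitrary algorithms, we use the subexponential hardness of learning with errors (LWE), as formulated in Diakonikolas, Kane and Ren (2023, Assumption 2.3). The consequence we need is stated in the appendix.

**Theorem 2.** *Assume subexponential hardness of LWE and Assumption 1(R). Suppose that $(y_i,z_i)$ can be sampled efficiently and that $\beta_0$ is the first coordinate vector. Fix $\gamma>1$ and $\eta>0$, and let $n=\lceil p^\gamma\rceil$. No polynomial-time certifying algorithm has gap at most $(\log p)^{-1-\eta}$ with probability at least $1/2$ for all large $p$.*

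The usual condition for an approximate maximizer to inherit the asymptotic distribution of Sherman (1993) is an optimization error of $o_P(1/n)$. Theorem 2 puts a certified gap of that order out of reach.

## 3 Best Subset Rank Estimation

In this section we restrict (1.2) to $\|\beta\|_0\le s$, following the best subset problem of Shin and Todorov (2021). Candidates, upper bounds and certificates now refer to the restricted problem.

**Theorem 3.** *Suppose that Assumption 1 holds, $2\|\beta_0\|_0\le s\le p$, and $\log p=O(\log n)$. Put $d=\min\{p,s^2\}$. Then Theorem 1 holds as $d\to\infty$ and $\log n/\log d\to\gamma$, with polynomial running time in part (i) and order at most $d^c$ in part (ii).*

Under (R), the gap is therefore asymptotic to $K\min\{\log p,\,2\log s\}/\log n$. The statistical bound of Shin and Todorov has order $\sqrt{s\log(p\vee n)/n}$ and improves whenever $s$ decreases. The certifiable gap improves only below $s=\sqrt p$. A similar boundary occurs in sparse principal components (Berthet and Rigollet, 2013).

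## 4 Numerical Illustration

In this section we evaluate $K$ when the latent outcome is $y^*=z+\sigma e$ with standard normal $e$. Put $\vartheta=\arctan(\sigma/\sqrt{1+\sigma^2})$.

For $y=y^*$, we have $a(u)=\Phi(u/\sigma)$. For $y=1\{y^*>0\}$, conditioning on $y_1^*-y_2^*$ gives
$$a(u)=E\Big[2\Phi\Big(\frac{u+\sigma G}{\sqrt{1+\sigma^2}}\Big)-1\Big]_+,\qquad a(0)=\frac\vartheta\pi,\qquad a'(0)=\frac{\phi(0)}{\sqrt{1+2\sigma^2}}.$$
For $y=\max\{y^*,0\}$, the function $a$ is the average of these two. Hence
$$K_{\rm cont}=\frac{\pi^2\sigma}{64},\qquad K_{\rm bin}=\frac{\vartheta^2\sqrt{1+2\sigma^2}}{16},\qquad K_{\rm cens}=\frac{(\pi+2\vartheta)^2}{128\{\sigma^{-1}+(1+2\sigma^2)^{-1/2}\}}.$$

Shin and Todorov attribute the greater difficulty of the censored design to its larger number of untied pairs. That number is larger by a factor of only $3/2$, whereas $K_{\rm cens}/K_{\rm bin}\sim\pi^2/(8\sigma)$ as $\sigma\to0$. Their designs have $\sigma=0.25/\sqrt p$.

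**Table 1: Formula (1.3) and Reported MIP Gaps at $n=400$**

| Design | $p$ | $K$ | $g(\gamma)/Q^*$ (%) | Reported median gap (%) |
|---|---|---|---|---|
| Binary | 10 | 0.00039 | 0.06 | 0.09 |
| Binary | 20 | 0.00019 | 0.04 | 0.00 |
| Censored | 10 | 0.0062 | 0.65 | 1.72 |
| Censored | 20 | 0.0044 | 0.59 | 1.16 |

**Note:** The last column is from Shin and Todorov (2021). The comparison is illustrative. Our theorems give no bound at these dimensions.

## 5 Conclusion

We have identified the leading term of the certifiable gap for rank correlation with Gaussian regressors, with and without a subset constraint. It is determined by the probability of ordering two outcomes whose indices nearly tie. Whether the same constant is a lower bound for all polynomial-time algorithms remains open.

## Appendix A: Proofs of Theorems 1–3

We begin with five lemmas. Positive constants $c,C$ may change between occurrences. In Lemmas A.1–A.3, limits are taken as $N\to\infty$. Afterwards, $N$ is fixed.

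Put $h=\pi/\sqrt N$ and $S_N=\sum_{j<N}H_j^2$. Let $\mathcal M_N$ be the set of probability laws with standard normal moments up to order $2N-2$. Call $x$ *admissible* if $H_{N-1}(x)\ne0$. We use two classical facts.

First, for admissible $x$, the polynomial
$$P_x(t)=H_N(t)H_{N-1}(x)-H_{N-1}(t)H_N(x)$$
has $N$ simple real zeros. The law $\mu_x$ with mass $1/S_N(t)$ at each zero $t$ belongs to $\mathcal M_N$. Each such $t$ is admissible, and $\mu_t=\mu_x$. Every $\mu\in\mathcal M_N$ satisfies the Chebyshev–Markov–Stieltjes inequalities (Freud, 1971, Chapter I):
$$\mu_x(x,\infty)\le\mu(x,\infty)\le\mu[x,\infty)\le\mu_x[x,\infty).\tag{A.1}$$

Second, uniformly on bounded sets (Szegő, 1975, Section 8.22),
$$H_j(x)=\Big(\frac2{\pi j}\Big)^{1/4}e^{x^2/4}\big\{\cos(\sqrt j\,x-j\pi/2)+O(j^{-1/2})\big\}.\tag{A.2}$$

**Lemma A.1.** *Let $\Delta_\mu(x)=\mu[x,\infty)-\Phi(-x)$.*

*(a) Uniformly over $\mu\in\mathcal M_N$ and $x\in\mathbb R$,*
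$$|\Delta_\mu(x)|\le\frac{Ch}{1+x^2},\qquad\Delta_\mu(x)\le\frac h2\phi(x)+o(h),\qquad(\Delta_\mu*\phi)(x)=o(h).$$

*(b) Uniformly over bounded admissible $x$, we have $\Delta_{\mu_x}(x)=h\phi(x)/2+o(h)$. On bounded sets, the atoms of $\mu_x$ lie within $o(h)$ of $x+h\mathbb Z$, with exactly one atom near each lattice point.*

**Proof of Lemma A.1:** Put $E_j=H_j^2+H_{j-1}^2$. Then $S_N=E_{N-1}+E_{N-3}+\cdots$, plus $H_0^2=1$ if $N$ is odd. By (A.2), uniformly on bounded sets,
$$1/S_N(x)=h\phi(x)(1+o(1)).\tag{A.3}$$
The identities $H_j'=\sqrt jH_{j-1}$ and $H_j''=xH_j'-jH_j$ give $E_j'=2xH_{j-1}^2$. Thus $S_N$ is nondecreasing in $|x|$, and
$$2S_N(x)\ge\sum_{j=1}^{N-1}E_j(x)\ge\int_0^{|x|}2tS_{N-1}(t)\,dt\ge x^2S_{N-1}(0).$$
It follows that $1/S_N(x)\le Ch/(1+x^2)$. Applying (A.1) to $\mu$ and to the normal law proves the first bound in (a). Non-admissible points follow by one-sided limits.

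Taylor's formula gives
$$|\hat\mu(\xi)-e^{-\xi^2/2}|\le2(\xi^2/2)^{N-1}/(N-1)!.$$
For a probability density $k$ with integrable Fourier transform,
$$\|\Delta_\mu*k\|_\infty\le\frac1{2\pi}\int|\hat\mu(\xi)-e^{-\xi^2/2}|\,|\hat k(\xi)|\,\frac{d\xi}{|\xi|}.\tag{A.4}$$
The range $|\xi|\le1/h$ contributes $O(e^{-cN})$. For $k=\phi$, so does its complement. This proves the third bound in (a).

By (A.2) and $H_j'=\sqrt jH_{j-1}$, the functions $P_x(t)$ and $P_x'(t)/\sqrt N$ equal a common positive factor times $\sin(\sqrt N(t-x))+o(1)$ and $\cos(\sqrt N(t-x))+o(1)$, respectively. This proves the claim about atoms.

Now take admissible $x_N\to x$, and let $F_N$ be the distribution function of $\mu_{x_N}$. The functions
$$R_N(t)=\frac{F_N(x_N+ht)-\Phi(x_N+ht)}{h\phi(x)}$$
are uniformly bounded. Pass to a subsequence on which $R_N(0)\to r$. By (A.3) and the location of the atoms, $R_N(t)\to r-\{t\}$ at every noninteger $t$, where $\{t\}$ is the fractional part.

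Let $k$ be the Fejér density with $\hat k(\xi)=(1-|\xi|)_+$. Applying (A.4) to $k(\cdot/h)/h$ gives $\int R_Nk\to0$. Since $k$ is even and $\{t\}+\{-t\}=1$ almost everywhere, dominated convergence gives $r=1/2$. Subtracting the atom at $x_N$ proves the first claim of (b).

The second bound in (a) now follows from (A.1) on bounded sets and from the first bound elsewhere. $\square$

**Lemma A.2.** *There are $\epsilon_N\to0$ such that the following hold with $\rho_N(t)=\min\{\epsilon_N,C/(1+t^2)\}$. Let $W_i\sim\mu_i$ be independent, and put $V_t=W_1-W_2+\sqrt2t$.*

*(a) If $\mu_1,\mu_2\in\mathcal M_N$, then*
$$\Phi(t)-\frac{Ch}{1+t^2}\le\Pr(V_t>0)\le\Pr(V_t\ge0)\le\Phi(t)+\frac{h\phi(t)}{\sqrt8}+h\rho_N(t).$$

*(b) Fix $\kappa_0>0$. Suppose that $\mu_i=\mu_{x_i}$ with $x_i\in[0,h]$, and that the fractional part $\kappa$ of $(x_1-x_2+\sqrt2t)/h$ lies in $[\kappa_0,1/2]$. Then, with $\epsilon_N$ allowed to depend on $\kappa_0$,*
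$$\Pr(V_t>0)\ge\Phi(t)+(1-2\kappa)\frac{h\phi(t)}{\sqrt8}-h\rho_N(t).$$

*(c) Let $\Psi_N(t)$ be the upper bound in (a) plus $N^{-2}$. There is $\zeta=\zeta(N)>0$ such that $\Pr(V_t\ge0)\le\Psi_N(t)$ for all $t$ whenever $|\int H_j\,d\mu_i|\le\zeta$ for $i=1,2$ and $1\le j\le2N$.*

**Proof of Lemma A.2:** Replacing $W_1$ and then $W_2$ by normal variables gives
$$\Pr(V_t\ge0)=\Phi(t)+E\Delta_{\mu_1}(W_2-\sqrt2t)-E\Delta_{\mu_2}(\sqrt2t-G).$$
The same identity holds for $V_t>0$ with open tails. Both expectations are $O(h/(1+t^2))$, by Lemma A.1 and the inequality $1+x^2\le2(1+w^2)(1+(w-x)^2)$. The second is also $o(h)$ uniformly. Since $\phi$ has bounded variation and $\|\Delta_{\mu_2}\|_\infty\to0$,
$$E\phi(W_2-\sqrt2t)=\phi(t)/\sqrt2+o(1)$$
uniformly. The one-sided bound in Lemma A.1(a) now proves (a).

For (b), first suppose that $t$ and $W_2$ are bounded. By Lemma A.1(b), the next atom of $\mu_1$ above $x=W_2-\sqrt2t$ is at $x+\kappa h+o(h)$. Applying that lemma at this atom gives
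$$\mu_1(x,\infty)=\Phi(-x)+(1/2-\kappa)h\phi(x)+o(h).$$
The event $|W_2|>B$ contributes an error of at most $Ch/B^2$. The total error is therefore $o(h)$ for bounded $t$ and $O(h/(1+t^2))$ everywhere, which proves (b).

If (c) failed, there would be counterexamples with $\zeta\to0$. Along a subsequence, their laws converge weakly and $t$ converges in $[-\infty,\infty]$. The limit laws belong to $\mathcal M_N$ because the moments of order $2N$ are bounded. For a finite limit of $t$, the portmanteau theorem contradicts (a). For an infinite limit, tightness gives a contradiction. $\square$

**Lemma A.3.** *Let $u\sim N(0,1)$.*

*(a)* $\sup_{0<\delta<\pi}E[a(u)\Psi_N(u\cot\delta)]=Q^*+(1+o(1))g(N)$.

*(b) Fix $\varepsilon>0$. For all large $N$, there are $\delta\in(0,\pi)$ and a bounded function $\ell(y,z,w)$ with the following properties. Each $\ell(y,z,\cdot)\phi$ is the density of a law in $\mathcal M_N$. If $(y_i,z_i)$ follows the model and $w_i$ has this conditional density, then*
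$$\Pr\{y_1>y_2,\ (z_1-z_2)\cos\delta+(w_1-w_2)\sin\delta>0\}>Q^*+(1-\varepsilon)g(N).$$

**Proof of Lemma A.3:** Define $q(\delta)=E[a(u)\Phi(u\cot\delta)]$, the population objective at angle $\delta$ from $\beta_0$. Also put
$$\psi(\delta)=E[a(u)\phi(u\cot\delta)]=\phi(0)\sin\delta\;Ea(G\sin\delta).$$
Both $\sup\rho_N$ and $\int\rho_N$ tend to zero, so $E\rho_N(u\cot\delta)=o(1)\sin\delta$ uniformly in $\delta$. The expectation in (a) is thus
$$q(\delta)+h\psi(\delta)/\sqrt8+o(h)\sin\delta+O(N^{-2}).\tag{A.5}$$

Under (N), $q\equiv Q^*$. The leading term is maximized at $\delta_N=\pi/2$, where $h\psi/\sqrt8=g(N)$.

Under (R),
$$Q^*-q(\delta)=\int_0^\infty\{a(u)-a(-u)\}\Phi(-u\cot\delta)\phi(u)\,du.$$
This is nondecreasing in $\delta$. Since $\int_0^\infty t\Phi(-t)\,dt=1/4$, dominated convergence shows that it is asymptotic to $\phi(0)a'(0)\delta^2/2$ as $\delta\to0$. Only $\delta=O(h)$ can therefore contribute to the supremum. On that range, (A.5) equals
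$$Q^*+\phi(0)\{ha(0)\delta/\sqrt8-a'(0)\delta^2/2\}+o(h^2).$$
The quadratic is maximized at $\delta_N=ha(0)/(\sqrt8a'(0))$, where it contributes $g(N)$. This proves (a).

For (b), take $\delta=\delta_N$, fix a small $\eta>0$, and put $\theta(y)=\eta\Phi(y)$. Define
$$a_\lambda(u)=\Pr\{\theta(y_1)-\theta(y_2)\ge\lambda\mid z_1-z_2=\sqrt2u\},$$
using the same representation as for $a$. This function is nondecreasing in $u$ and increases to $a$ as $\lambda\downarrow0$. By continuity of $a$ at zero, we can choose $u_0>0$ and then $\lambda>0$ so that $a(u_0)-a_\lambda(-u_0)\le\eta$. Hence $a-a_\lambda\le\eta$ on $[-u_0,u_0]$, and everywhere under (N).

Reduce $h\theta(y)-z\cot\delta$ modulo $h$. Round the result, with error at most $h^2$, to a point $x(y,z)$ in a finite set of admissible points of $[0,h]$. Give $w$ the conditional law $\mu_{x(y,z)}$.

For a pair of observations, put $u=(z_1-z_2)/\sqrt2$ and $t=u\cot\delta$. Then
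$$\frac{x(y_1,z_1)-x(y_2,z_2)+\sqrt2t}{h}\equiv\theta(y_1)-\theta(y_2)+O(h)\pmod1.$$
If $\theta(y_1)-\theta(y_2)\ge\lambda$, Lemma A.2(b) applies with $\kappa\in[\lambda/2,2\eta]$. For the other pairs with $y_1>y_2$, use the lower bound in Lemma A.2(a). The required probability is at least
$$q(\delta)+\frac{h\psi(\delta)}{\sqrt8}-ChE\frac{\eta+a(u)-a_\lambda(u)}{1+u^2\cot^2\delta}-o(h)\sin\delta.$$
The expectation is at most $(C\eta+o(1))\sin\delta$, since under (R) the range $|u|>u_0$ contributes only $O(\delta^2)$. As $h\sin\delta\asymp g(N)$, the probability is at least $Q^*+(1-C\eta-o(1))g(N)$. Choose $\eta$ so that $C\eta<\varepsilon$.

Finally, replace $w$ by $\sqrt{1-\sigma^2}\,w+\sigma G$. This preserves the Gaussian moments. Because the index inequality is strict, the strict lower bound survives for small $\sigma>0$. There are finitely many conditional laws, each a finite mixture of normals with variance below one. Their density ratios to $\phi$ are therefore bounded. $\square$

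**Lemma A.4.** *Suppose that $N<\gamma$, and condition on the reserved observations. There is $c>0$ such that, for every fixed $r\ge2$, uniformly over cells and $1\le j\le2N$,*
$$\big(E\|M_{Jj}-EM_{Jj}\|_{\rm op}^r\big)^{1/r}=O(n^{-c}),\qquad\|EM_{Jj}\|_F\le C\|b-\beta_0\|^{1/2}.$$
*Under (N), $EM_{Jj}=0$.*

**Proof of Lemma A.4:** Hermite orthogonality gives $E\langle\mathbf H_j,B\rangle^2\le\|B\|_F^2$ for every tensor $B$. Consequently, $\|E[f\mathbf H_j]\|_F\le\|f\|_2$ for every $f$. Also, $E\mathbf H_j\mathbf H_j'$ and $E\mathbf H_j'\mathbf H_j$ have operator norm at most $p^N$.

For independent centered matrices $Z_i$ with dimensions at most $m\ge2$,
$$\Big(E\Big\|\sum_iZ_i\Big\|^r\Big)^{1/r}\le C_r\Big\{\sqrt{\nu\log m}+(\log m)\big(E\max_i\|Z_i\|^r\big)^{1/r}\Big\},$$
where $\nu=\max\{\|\sum EZ_iZ_i'\|,\|\sum EZ_i'Z_i\|\}$. This is Chen, Gittens and Tropp (2012, Theorem A.1), after symmetrization and dilation.

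Here $\nu\le p^N/n$. By Gaussian hypercontractivity, every fixed $L^r$ norm of $\|\mathbf H_j\|_F$ is $O(p^N)$. The maximum term is thus at most $p^Nn^{-1+o(1)}$. Since $N<\gamma$, the first bound follows.

Let $\pi_J(z)$ be the conditional probability of the outcome class of $J$. The tensor $\mathbf H_j$ is centered and independent of $x'b$, so
$$\|EM_{Jj}\|_F\le\|\pi_J(x'\beta_0)-\pi_J(x'b)\|_2.$$
This vanishes under (N). In general, $\pi_J$ is a difference of two monotone functions with values in $[0,1]$, each of which is a mixture of threshold indicators. A given threshold separates $x'b$ from $x'\beta_0$ with probability at most $C\|b-\beta_0\|$. The second bound follows. $\square$

**Lemma A.5.** *Let $\ell$ be as in Lemma A.3. For unit $v\perp\beta_0$, let $P_v$ have density $\prod_i\ell(y_i,z_i,x_i'v)$ with respect to the model. Suppose that $v$ is random and that an independent copy $\tilde v$ satisfies*
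$$(E|v'\tilde v|^r)^{1/r}\le Cr/\sqrt d\qquad(r\ge1).\tag{A.6}$$
*If $\log n/\log d\to\gamma\le N-1$ and $D\le d^{1/(8N)}$, then every square-integrable U-statistic $f$ of order $D$ satisfies*
$$E_vE_{P_v}f\le(1+o(1))(Ef^2)^{1/2}.$$

**Proof of Lemma A.5:** Put $\xi_{i,v}=\ell(y_i,z_i,x_i'v)-1$, and expand the density as $\sum_I\prod_{i\in I}\xi_{i,v}$. Terms with $|I|>D$ are orthogonal to $f$, and terms with distinct $I$ are mutually orthogonal.

Conditionally on $(y_i,z_i)$, the Hermite expansion of $\xi_{i,v}$ starts at degree $m=2N-1$ or higher. Since $E[H_j(x'v)H_k(x'\tilde v)]=1\{j=k\}(v'\tilde v)^j$,
$$|E\xi_{i,v}\xi_{i,\tilde v}|\le\chi|v'\tilde v|^m,\qquad\chi=E(\ell-1)^2.$$
The truncated expansion, averaged over $v$, has squared norm at most
$$1+\sum_{k=1}^D(n\chi)^kE|v'\tilde v|^{mk}\le1+\sum_{k=1}^D\big\{n\chi(CmD/\sqrt d)^m\big\}^k.$$
The quantity in braces is at most $d^{-1/4+o(1)}$. The Cauchy–Schwarz inequality completes the proof. $\square$

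We can now prove the theorems.

**Proof of Theorem 1(i):** We first check validity. Write $\beta=b\cos\delta+v\sin\delta$, where $v\perp b$ is a unit vector. Lower semicontinuity of $Q_n$ allows us to restrict attention to $0<\delta<\pi$. In a passing cell, the empirical law of $w_i=x_i'v$ satisfies the hypothesis of Lemma A.2(c), because
$$|\langle M_{Jj},v^{\otimes j}\rangle|\le\|M_{Jj}\|_{\rm op}.$$
For $i\in I$ and $k\in J$, the inequality $x_i'\beta>x_k'\beta$ implies $w_i-w_k+\sqrt2t_{IJ}(\delta)\ge0$. At most $n_In_J\Psi_N(t_{IJ}(\delta))$ pairs satisfy this. Hence (2.2) bounds $\max Q_n$ on every data set.

We next evaluate the bound under the model. In case (R), the pilot summands have mean $\sqrt2E[ua(u)]\beta_0$, and $E[ua(u)]>0$. Thus $\|b-\beta_0\|=O_P(\sqrt{pL/n})$. In case (N), the model holds with $b$ in place of $\beta_0$. In both cases, $Q_n(b)\to Q^*$ in probability.

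By Lemma A.4, the fraction of observations in failing cells is at most
$$\zeta^{-1}\sum_{J,j}\|M_{Jj}\|_{\rm op}=o_P(1).$$
The reserved observations and those with $|x_i'b|>L$ are also negligible, so $R=o_P(n^2)$. A pair counted in the sum in (2.2) has $y_i>y_k$ unless both outcomes lie in the same open interval. By exchangeability, the latter event has probability at most $2/(L+2)$.

The empirical law of $(1\{y_i>y_k\},(x_i-x_k)'b/\sqrt2)$ converges weakly in probability to that of $(1\{y_1>y_2\},u)$. The functions $u\mapsto\Psi_N(cu)$, $c\in\mathbb R$, are uniformly bounded and equicontinuous at every $u\ne0$. Their empirical means therefore converge uniformly in $c$, and rounding to the cell endpoints has a negligible effect. It follows that
$$U\le\sup_\delta E[a(u)\Psi_N(u\cot\delta)]+o_P(1).$$
Lemma A.3(a) proves the gap bound, since $g(N)/g(\gamma)\to1$ as $\gamma\to\infty$.

Forming the matrices and testing their norms takes $O(np^{2N}+L^3p^{3N})=O(n^3)$ operations. The function $\Psi_N$ is Lipschitz and has limits at $\pm\infty$. The supremum in (2.2) can therefore be bounded using a grid for $\cot\delta$ of size polynomial in $L$, at the cost of adding $N^{-2}=o(g(N))$ to $U$.

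To obtain a certificate of the form (2.1), set $b=\beta_0$ and reserve no observations. Use a fixed finite collection of cells of positive probabilities $p_J$. Choose it fine enough that the population version of (2.2) is strictly below $Q^*+(1+\varepsilon)g(\gamma)$. Put
$$f_n=\eta^{-2}\sum_J(n_J/n-p_J)^2+\eta^{-2k}\sum_{J,j}\operatorname{tr}\big[(M_{Jj}M_{Jj}')^k\big].$$
For small fixed $\eta$ and large $n$, the inequality $f_n<1$ makes all these cells pass and implies the desired bound. Here $EM_{Jj}=0$, so Lemma A.4 bounds the second moment of each trace by $O(p^{2N}n^{-4kc})$. Thus $Ef_n^2\to0$ for large fixed $k$. Finally, $f_n$ is a nonnegative V-statistic of order $2k$, and hence a U-statistic of that order with a kernel depending on $n$. $\square$

**Proof of Theorem 1(ii):** Take $N=\lceil\gamma\rceil+1$, and apply Lemma A.3(b) with $\varepsilon/2$. Put $\beta_v=\beta_0\cos\delta+v\sin\delta$. Under $P_v$, the law of $Q_n(\beta_v)$ does not depend on $v$. For large $\gamma$, this statistic converges in probability to a constant greater than $Q^*+(1-\varepsilon)g(\gamma)$. Any $f_n$ satisfying the first condition in (2.1) therefore has $E_{P_v}f_n\ge1-o(1)$.

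A uniformly distributed unit vector in $\beta_0^\perp$ satisfies (A.6) with $d=p$. Lemma A.5 gives $Ef_n^2\ge1-o(1)$ for orders up to $p^{1/(8N)}$. This rules out the second condition in (2.1). $\square$

**Proof of Theorem 2:** We use Diakonikolas, Kane and Ren (2023, Proposition 2.4), which concerns the continuous LWE problem of Bruna et al. (2021). After rescaling, it gives $\omega\asymp(\log p)^{1/2+\eta/4}$ and $\sigma\to0$ with the following property. No polynomial-time algorithm distinguishes, with constant advantage, between two sources of samples $(\xi,\alpha)$ with $\xi\sim N(0,I_{p-1})$:

- $\alpha$ is uniform on $[0,2\pi)$ and independent of $\xi$;
- $\alpha=\omega\xi'v+\sigma G\pmod{2\pi}$, for a hidden random unit vector $v$.

Since $a(0)>0$, there is a rational $y_0$ with $\Pr(y_1>y_0\ge y_2\mid u=0)>0$. Put $\theta(y)=\frac\pi21\{y\le y_0\}$ and $\delta=c_0/\omega$, where $c_0>0$ is small. Given $(\xi,\alpha)$, draw $(y,z)$ from the model. Retain the observation with outcome $y$ and regressors $(z,\xi)$ with probability
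$$\tfrac12\{1+\cos(\alpha+\omega z\cot\delta+\theta(y))\}.$$
With probability tending to one, $3n$ draws yield at least $n$ observations.

Under the first source, the retained data follow the model exactly. Under the second, their density with respect to the model is proportional to
$$1+e^{-\sigma^2/2}\cos\Theta,\qquad\Theta=\omega(w+z\cot\delta)+\theta(y),\qquad w=\xi'v.$$
The normalizing constant is $1+O(e^{-\omega^2/2})$.

Put $W=(w_1-w_2)/\sqrt2$, $t=u\cot\delta$ and $\Omega=\sqrt2\omega$. Expand the product of two densities and integrate over the independent variable $w_1+w_2$. The terms involving $\Theta_1$, $\Theta_2$ or $\Theta_1+\Theta_2$ contribute $O(e^{-\omega^2/4})$. The population objective at $\beta_v=(\cos\delta,v\sin\delta)$ is therefore
$$q(\delta)+\tfrac12e^{-\sigma^2}E\big[1\{y_1>y_2,\ W+t>0\}\cos\{\Omega(W+t)+\theta(y_1)-\theta(y_2)\}\big]+O(e^{-\omega^2/4}).$$

Two integrations by parts, applied to the complementary half-line if $t>0$, give
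$$\int_0^\infty e^{i\Omega x}\phi(x-t)\,dx=\frac{i\phi(t)}\Omega+O\big(\Omega^{-2}e^{-t^2/4}+e^{-\Omega^2/2}\big).$$
On $\{y_1>y_2\}$, the difference $\theta(y_1)-\theta(y_2)$ is $-\pi/2$ if $y_1>y_0\ge y_2$, and zero otherwise. The preceding expectation thus equals
$$\Omega^{-1}E[1\{y_1>y_0\ge y_2\}\phi(t)]+O(\delta/\omega^2+e^{-\omega^2}).$$
The conditional probability of this event is nondecreasing in $u$, so the expression is at least $c\delta/\omega$ for large $p$. Since $q(\delta)\ge Q^*-C\delta^2$, a small $c_0$ makes the population objective at least $Q^*+c_1/\omega^2$ for some $c_1>0$.

Under the second source, every certifying algorithm must therefore return $U>Q^*+c_1/(2\omega^2)$ with probability tending to one. Under the first, $\max Q_n=Q^*+O_P(\sqrt{p/n})$. An algorithm with the stated gap would return $U\le Q^*+o(\omega^{-2})$ with probability at least $1/2-o(1)$. The value $Q^*$ can be simulated to the required accuracy in polynomial time, so this would distinguish the sources. $\square$

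**Proof of Theorem 3:** For the upper bound, retain only the $s$ largest coordinates of the pilot sum in absolute value before normalizing. Its coordinates are sub-Gaussian, so under (R),
$$\|b-\beta_0\|=O_P\big(\sqrt{sL\log p/n}\big).$$
If $d=p$, the proof of Theorem 1(i) applies.

If $d=s^2$, only directions $v\perp b$ with $\|v\|_0\le2s$ are needed. Replace $\|M_{Jj}\|_{\rm op}$ by the Euclidean norm of its $(2s)^j$ largest entries in absolute value. This norm bounds $|\langle M_{Jj},v^{\otimes j}\rangle|$, is computable in polynomial time, and is at most
$$\|EM_{Jj}\|_F+(2s)^{j/2}\|M_{Jj}-EM_{Jj}\|_\infty.$$
Each centered entry has $L^r$ norm $O(n^{-1/2})$ for every fixed $r$, and there are polynomially many entries. The second term is therefore at most $d^{N/2}n^{-1/2+o(1)}=O(n^{-c})$ in every $L^r$. This replaces the first bound of Lemma A.4. For the U-statistic certificate, replace each trace by the sum of the $2k$-th powers of the entries of $(2s)^{j/2}M_{Jj}$.

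For the lower bound, put $k=\lfloor s/2\rfloor$. Choose $k$ disjoint blocks of $\lfloor p/(2k)\rfloor$ coordinates outside the support of $\beta_0$. Independently in each block, let $v$ have one entry $\pm k^{-1/2}$, with uniform position and sign. Then $v\perp\beta_0$ and $\|\beta_v\|_0\le s$.

The variable $kv'\tilde v$ is a sum of independent symmetric variables bounded by one, with total variance at most $4k^2/p$. Bernstein's inequality gives
$$(E|v'\tilde v|^r)^{1/r}\le C\big(\sqrt{r/p}+r/s\big)\le Cr/\sqrt d.$$
This is (A.6), and the proof of Theorem 1(ii) applies. $\square$
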